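# Anti-resonance in noisy excitable networks with slow adaptation: a sharp amplitude threshold and a Kramers band at weak noise and coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Touboul, Piette, Venance and Ermentrout found numerically that the noise-induced rhythm of a FitzHugh–Nagumo network disappears under periodic stimulation within a band of frequencies. We prove that this anti-resonance occurs in the mean-field network, for confining N-shaped nonlinearities and a square-wave stimulus. Our main result concerns weak noise intensity $D$, coupling proportional to $D$ and exponentially slow adaptation, with a balanced state that mixes resting and excited neurons. For periods between $1/D$ and the Kramers time, an explicit gain $G(A)$ decides the effect of a subthreshold amplitude $A$. If $G(A)>1$, a collective rhythm persists. If $G(A)<1$, every solution approaches an asynchronous state in which individual neurons keep switching. This state encodes slow signals linearly and persists in large finite networks. Periods much shorter than $D$ leave the spontaneous rhythm intact, and periods between the Kramers time and the adaptation time produce collective volleys. At fixed noise and coupling, under an explicit hysteresis condition and with slow adaptation, we also prove that the rhythm of the mean adaptation is quenched at intermediate periods only.

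---

Noise can make a population of excitable cells oscillate although each cell, left alone, would stay at rest. A common periodic input would be expected to reinforce such coherence. Touboul, Piette, Venance and Ermentrout [1] observed the opposite. In simulations of electrically coupled FitzHugh–Nagumo neurons, a balanced square wave removes the rhythm if its amplitude exceeds a threshold and its frequency lies in a band. In that band the network transmits information best. They called the effect *anti-resonance*, argued that it is universal, and proposed it as a mechanism for Deep Brain Stimulation in Parkinson's disease. Their two-state description at fixed adaptation did not reproduce it, and they accounted for it with a phenomenological three-state model.

Rigorous work on such networks has concentrated on the unforced case. Noise-induced periodicity goes back to Scheutzow [2]. Luçon and Poquet [3] proved it for FitzHugh–Nagumo populations in a nearly Gaussian regime. Weak and strong coupling are treated in [4], and related Curie–Weiss oscillators in [5]. Stimulation has been studied by averaging a deterministic neuron [6], through phase models [7], and with targeted pulses [8]. The removal of hysteresis by a large periodic input is known as dither in control theory [9] and as the dynamic phase transition in magnets [10]. We know of no proof of anti-resonance for the stochastic network of [1].

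This paper gives a proof and identifies a mechanism. At weak noise, neurons are excited only during the positive phase of the stimulus, and return to rest only during the negative phase. Both transitions therefore cross a lowered barrier. A lowered barrier is also narrower, and the sensitivity of a transition rate to the other neurons is proportional to the barrier's width. The stimulus thus weakens the chain reaction that sustains the rhythm, without silencing the neurons.

Several ingredients come from elsewhere. The passage from an averaged potential to averaged rates and then to quasi-static response is familiar from resonant activation and stochastic resonance [11]. The effect of a coupling of the order of the noise on switching rates is the logarithmic susceptibility of Dykman and collaborators [12]. Kramers reductions of nonlocal Fokker–Planck equations appear in [13].

Section 1 states the main theorem. Section 2 reduces the network to the fraction of excited neurons and the mean adaptation. Section 3 proves the theorem and its consequences for information transmission. Section 4 addresses universality and fixed noise. The transition rates are derived in the Appendix.

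## 1. Model and Anti-Resonance

The network of [1], with $D=\sigma^2/2$ and $b,J,\varepsilon>0$, is

$$dv^i=\Big(f(v^i)-w^i+\frac Jn\sum_{l=1}^n(v^l-v^i)+I(t)\Big)dt+\sqrt{2D}\,dW^i,\qquad dw^i=\varepsilon(bv^i-w^i)\,dt. \tag{1}$$

The stimulus $I$ has period $T$. It equals $A$ on the first half of each period and $-A$ on the second. The mean-field equation is

$$dv=\big(f(v)-w+J(m(t)-v)+I(t)\big)dt+\sqrt{2D}\,dW,\qquad dw=\varepsilon(bv-w)\,dt, \tag{2}$$

with $m(t)=\mathbb Ev_t$. Throughout, $c$ and $C$ denote positive constants, and we assume:

**(N)** $f$ is $C^2$, with $f'>0$ on an interval $(x_1,x_2)$ and $f'<0$ outside $[x_1,x_2]$. Moreover $f'$ has polynomial growth and $f'(v)\le C-cv^2$.

Since $f'$ is bounded above, a fixed-point argument on $m$ gives a unique solution of (2) for each initial law with finite second moment. Only such laws are considered.

Let $\chi$ equal $0$ below $x_1$, equal $1$ above $x_2$, and be affine in between. The fraction of excited neurons, called *pioneers* in [1], is $\alpha(t)=\mathbb E\chi(v_t)$. We also put $h(t)=-\mathbb Ew_t$, so that

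$$h'=-\varepsilon(bm+h). \tag{3}$$

**The gain.** For $-f(x_2)<h<-f(x_1)$, the function $f+h$ has three zeros $r(h)<u(h)<p(h)$: rest, separatrix and pioneer state. The two barriers are

$$B_r(h)=-\int_r^u(f+h),\qquad B_p(h)=\int_u^p(f+h).$$

On this interval $B_r$ decreases to zero and $B_p$ increases from zero. Call an amplitude *subthreshold* if $0\le A<A_*:=(f(x_2)-f(x_1))/2$. For such $A$ there is a unique $h_A$ with

$$B_r(h_A+A)=B_p(h_A-A)=:\Delta(A)>0.$$

Write $h^\pm=h_A\pm A$, and let $r^\pm,u^\pm,p^\pm$ be the corresponding zeros. The relevant barrier widths are $\ell_+=u^+-r^+$ and $\ell_-=p^--u^-$. Put

$$\bar r=\tfrac12(r^++r^-),\qquad \bar p=\tfrac12(p^++p^-),\qquad \beta=b(\bar p-\bar r).$$

The *balanced fraction* $\alpha_A$ and the *gain* $G(A)$, for a coupling $J=jD$, are defined by

$$b\bar r+\beta\alpha_A+h_A=0,\qquad \Gamma=\ell_+(p^+-r^+)+\ell_-(p^--r^-),\qquad G(A)=j\,\Gamma\,\alpha_A(1-\alpha_A). \tag{4}$$

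**The cycle.** With a constant $y_0$ fixed in Section 2.2, let

$$Y(q)=y_0+\frac{\log\frac q{1-q}-j\Gamma q}{\ell_++\ell_-},\qquad 0<q<1.$$

If $j\Gamma\le4$, then $Y$ is strictly increasing. Otherwise it has a local maximum $y_1=Y(q_1)$ and a local minimum $y_2=Y(q_2)$, with $q_1<q_2$. Its increasing branches then have inverses $q_{\rm lo}$ and $q_{\rm hi}$.

The condition $G(A)>1$ means $q_1<\alpha_A<q_2$. In that case the equations

$$dy/d\theta=\beta(\alpha_A-q),\qquad y=Y(q), \tag{5}$$

with jumps between the increasing branches at $y_1$ and $y_2$, define a relaxation cycle $Q(\theta)$ of period $\Theta$. We start it at its downward jump.

**The limit.** The *weak-noise limit* means any sequence $D\to0$ with $J=jD$ and $0<\varepsilon\le e^{-C_1/D}$. Here $f,b,j,A$ are fixed, $T$ may depend on $D$, and $C_1$ is a constant depending only on $f$. Put $k=e^{-\Delta(A)/D}$, so that $1/k$ is the Kramers time.

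We say that the network *follows the $A$-cycle* if, for each fixed deterministic initial condition with $w_0\ne-h_A$, there are times $t_1<t_2<\cdots$ such that, uniformly in $i$,

$$\frac\varepsilon D(t_{i+1}-t_i)\to\Theta,\qquad \int_0^\Theta\Big|\alpha\Big(t_i+\frac{D\theta}\varepsilon\Big)-Q(\theta)\Big|\,d\theta\to0.$$

**Theorem 1.** *Assume (N), $0<A<A_*$ and $0<\alpha_A<1$. In the weak-noise limit:*

- **(i) Fast stimulus.** *If $G(0)>1$, the unstimulated network follows the $0$-cycle. So does the stimulated network when $T/D\to0$.*
- **(ii) Persistent rhythm.** *If $DT\to\infty$, $kT\to0$ and $G(A)>1$, the network follows the $A$-cycle.*
- **(iii) Anti-resonance.** *If $DT\to\infty$, $kT\to0$ and $G(A)<1$, there is $\delta_D\to0$ such that every solution satisfies, for all large $t$,*
$$|\alpha(t)-\alpha_A|\le\delta_D,\qquad \mathbb E|w_t+h_A|\le CD.$$
*Uniformly in these $t$, the process $\tau\mapsto\chi(v_{t+\tau/k})$ converges in finite-dimensional distributions to a stationary two-state Markov chain with positive rates.*
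- **(iv) Slow stimulus.** *If $kT\to\infty$ and $\varepsilon T\to0$, there is $c>0$ such that, for small $D$ and every solution, the stimulus periods in which $\alpha$ varies by at least $c$ have lower density at least $c$.*

Suppose that $G(0)>1>G(A)$ and write $T=e^{\vartheta/D}$. Then the edges of the band are exactly $\vartheta=0$ and $\vartheta=\Delta(A)$. Section 4.1 shows that these inequalities hold on an interval of amplitudes for the neuron of [1].

In case (iii), voltages still follow the stimulus within each well. The collective transitions between wells are what disappears.

## 2. Statistical Mechanics of the Forced Network

### 2.1 A common adaptation level

We compare the voltage with the diffusion

$$dX=(f(X)-JX+H(t))\,dt+\sqrt{2D}\,dW \tag{6}$$

in a bounded deterministic field $H$. Its transition operators are denoted $P_{s,t}$. We use three elementary facts.

First, for a given noise path, $X$ is increasing in $H$ and in its initial value. We call this *comparison*.

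Second, (N) gives $\frac d{dt}\mathbb EX^2\le C-c(\mathbb EX^2)^2$, and similarly for higher moments. Moments are therefore bounded one time unit after any start.

Third, suppose $H=H_0+I$. Let $X^\pm$ start with $X$ and have fields $H_0\pm AT\sup f'$. Then

$$X^--AT\le X\le X^++AT. \tag{7}$$

Indeed, $X-\int I-AT/2$ lies in $[X-AT,X]$, so it is a subsolution of the equation for $X^+$. The lower bound is symmetric.

**Lemma 2.** *There is $\Lambda=e^{C/D}$, with $C$ depending only on $f$, such that $P_{s,t}g$ is $\Lambda e^{-(t-s)/\Lambda}$-Lipschitz for every $1$-Lipschitz $g$ and every $H$. If $v$ solves (6) with an additional adapted drift $\xi$, then*

$$\big|\mathbb E[g(v_t)|\mathcal F_s]-P_{s,t}g(v_s)\big|\le\Lambda\int_s^te^{-(t-t')/\Lambda}\,\mathbb E\big[|\xi_{t'}|\,\big|\,\mathcal F_s\big]dt'. \tag{8}$$

*Proof.* We use reflection coupling with a concave distance, following Eberle [14]. Until two copies meet, their distance $\rho$ has noise $2\sqrt{2D}\,dW$ and drift at most $C_2\rho-c\rho^3$. The field cancels.

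Choose $\rho_0$ so that this drift bound is at most $-\rho$ for $\rho\ge\rho_0$. Define $\omega$ by $\omega(0)=0$ and

$$\omega'(\rho)=\exp\big(-(C_2+1)\min(\rho,\rho_0)^2/8D\big),$$

and put $\Lambda=1/\omega'(\rho_0)$. Then $\rho/\Lambda\le\omega\le\rho$, and $\omega(\rho)$ has drift at most $-\rho\omega'\le-\omega/\Lambda$. This proves the first claim.

For (8), telescope $P_{t',t}g(v_{t'})$ along a partition of mesh $\delta$. Over one step, $v$ differs from the solution of (6) with the same start and noise by at most $e^{C\delta}\int|\xi|$. Apply the first claim and let $\delta\to0$. ∎

**Proposition 3.** *Let $\varepsilon\le1/2$, $\mathcal E=\Lambda^4\varepsilon^{1/4}$ and $H=h+Jm+I$. There is $t_0$, depending only on the parameters and on a bound for the initial second moment, such that for $t\ge s\ge t_0$ and $1$-Lipschitz $g$,*

$$\mathbb E(v_t^2+w_t^2)\le C,\qquad \mathbb E|w_t+h(t)|\le C\mathcal E,\qquad \mathbb E\big|\mathbb E[g(v_t)|\mathcal F_s]-P_{s,t}g(v_s)\big|\le C\mathcal E.$$

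*The constant depends only on $f$, $b$ and upper bounds for $J$, $D$, $|I|$. For a deterministic initial condition one may take $t_0=0$, with $C$ depending also on that condition.*

*Proof.* The quantity $e=\mathbb Ev^2+\mathbb Ew^2/(\varepsilon b)$ satisfies

$$e'/2=\mathbb E[vf(v)]-J\operatorname{Var}v+Im+D-\mathbb Ew^2/b\le C-\varepsilon e.$$

This bounds $\mathbb Ew^2$. The inequality $\frac d{dt}\mathbb Ev^2\le C-\mathbb Ev^2+\mathbb Ew^2$ then bounds $\mathbb Ev^2$. In particular $\|w_t-w_s\|_{L^2}\le C\varepsilon|t-s|$.

Take an independent copy $(\tilde v,\tilde w)$ and put $Z=w-\tilde w$. Then

$$\tfrac d{dt}\mathbb EZ_t^2=2\varepsilon\big(b\,\mathbb E[Z_t(v_t-\tilde v_t)]-\mathbb EZ_t^2\big).$$

Let $s=t-\Lambda\log(1/\varepsilon)$. Replacing $Z_t$ by $Z_s$ in the cross term costs $C\varepsilon(t-s)$.

Let $\Phi(z)$ be the mean at time $t$ of (6), started from $0$ at time $s$, in the field $Jm+I-z$. By Lemma 2, $\mathbb E[v_t|\mathcal F_s]$ is within $C\Lambda^3\varepsilon^{1/2}$ of $\Phi(w_s)$ in $L^2$. By comparison $\Phi$ is nonincreasing, so $Z_s(\Phi(w_s)-\Phi(\tilde w_s))\le0$.

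The cross term is thus at most $C\Lambda^3\varepsilon^{1/2}$, and eventually $\operatorname{Var}w_t\le C\Lambda^3\varepsilon^{1/2}$. For deterministic data this bound holds up to time $\Lambda\log(1/\varepsilon)$ by the increment estimate, and hence at all times. Finally apply (8) with $\xi=-w-h$. ∎

We fix $C_1$ so large that $\mathcal E$ and $\varepsilon/k$ are exponentially small in $1/D$ for every subthreshold amplitude.

### 2.2 Transitions between resting and pioneer states

We treat cases (i)–(iii) together. In case (i), all constants ($h_A,k,r^\pm,\dots$) are evaluated at $A=0$. The regime $DT\to\infty$, $kT\to0$ is called the *band*.

Let $L=C_0/D$, with $C_0$ chosen in the Appendix. For a diffusion started at time $0$, call $t$ *regular* if $t\ge2L$ and, in the band, $I$ is constant on $[t-2L,t]$. The sign $\pm$ is that of $I(t)$.

**Proposition 4.** *There are constants $c_\pm>0$, defining rates $K_{RP}(\eta)=c_+e^{\ell_+\eta}$ and $K_{PR}(\eta)=c_-e^{-\ell_-\eta}$, with the following property. Let $X$ solve (6) with $H=h_A+I+D\eta(t)$ and $|\eta|\le R$. The initial law and the phase of $I$ are arbitrary. Put $q_D(\tau)=\mathbb E\chi(X_{\tau/k})$. As $D\to0$:*

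- *(a) Uniformly in $t\ge2L$, the distance from $X_t$ to $\mathbb R\setminus(r^+,p^-)$ tends to $0$ in $L^1$. Uniformly in regular $t$, so does $X_t-r^\pm-(p^\pm-r^\pm)\chi(X_t)$.*
- *(b) $|q_D(\tau)-q_D(\tau')|\le C|\tau-\tau'|+o(1)$ for $\tau,\tau'\ge2kL$. In the band, $q_D(2kL)=\chi(x)+o(1)$ uniformly over starting points $x\notin(x_1,x_2)$.*
- *(c) Suppose that $\eta(t)-\eta_\pm(kt)\to0$ uniformly over regular $t\le\tau_0/k$, with $\eta_\pm$ continuous. Then every limit of $q_D$ solves, on $(0,\tau_0]$,*
$$q'=K_{RP}(\eta_+)(1-q)-K_{PR}(\eta_-)\,q.$$
- *(d) Suppose instead that $A>0$ and $I=-A$ throughout $[0,\tau_0/k]$. Then $q_D(\tau_0)\le e^{-c\tau_0}+o(1)$. If $I=A$ there, the same bound holds for $1-q_D(\tau_0)$.*

The proof is in the Appendix. To close the loop, set $y(t)=(h(t)-h_A)/D$, so that $\eta=y+jm$. Define $m_\pm(q)=r^\pm+(p^\pm-r^\pm)q$ and

$$F(q,y)=K_{RP}(y+jm_+(q))(1-q)-K_{PR}(y+jm_-(q))\,q.$$

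Comparing the logarithms of the two terms shows that **$F(q,y)$ has the sign of $y-Y(q)$**, for a suitable constant $y_0$.

By (3), $|y'|\le C\varepsilon/D$. Durations up to $1/(kD)$ are therefore *negligible*: over them both $y$ and the slow time $\theta=\varepsilon t/D$ change by $o(1)$. From now on we consider times $t\ge t_0+1/(kD)$.

**Lemma 5.** *In cases (i)–(iii):*

- *(a) Take any sequence of solutions and times $t_D$ with $y(t_D)\to y$. Along a subsequence, $\alpha(t_D+\tau/k)$ converges locally uniformly on $\mathbb R$ to a solution of $q'=F(q,y)$.*
- *(b) On bounded intervals of slow time on which $y$ is bounded, the increment of $y$ is $\beta\int(\alpha_A-\alpha)\,d\theta+o(1)$.*
- *(c) For small $\delta>0$ and all large $R_0$, one has $|y|\le R_0+1$ from time $t_0+C/\varepsilon$ onward. Moreover $\alpha\ge1-2\delta$ when $y\ge R_0$, and $\alpha\le2\delta$ when $y\le-R_0$.*

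*Proof.* (a) Start $X$ from the law of $v$ at time $t_D-\tau_0/k$. By Proposition 3, $\alpha=\mathbb E\chi(X)+o(1)$ and $m=\mathbb EX+o(1)$. Proposition 4(b) provides a convergent subsequence, with limit $q$. By 4(a), $m=m_\pm(q)+o(1)$ at regular times, so 4(c) applies with $\eta_\pm=y+jm_\pm(q)$. Let $\tau_0\to\infty$ diagonally.

(b) Irregular times have vanishing density, and $kT\to0$. Hence the average of $bm+h$ over a window of length $1/k$ is that of $\beta(\alpha-\alpha_A)$, up to $o(1)$. Sum (3) over such windows.

(c) Choose $\eta_0$ and $\tau_0$ so that all solutions in $[0,1]$ of the linear equation in 4(c), with $\eta_\pm=\eta_0$, exceed $1-\delta$ after time $\tau_0$. If $y(t)\ge R_0$ with $R_0$ large, then $\eta\ge\eta_0$ and $h\ge h_A$ on $[t-\tau_0/k,t+1/k]$.

Comparison gives $\alpha(t)\ge1-2\delta$. It also shows that the average of $bm+h$ over $[t,t+1/k]$ is at least $\beta(1-\delta-\alpha_A)-o(1)\ge c$. So $h$ drops by $c\varepsilon/k$ over that window. The case $y\le-R_0$ is symmetric, and $h$ is bounded. ∎

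Since (a) allows arbitrary sequences, the estimates deduced from it are uniform in time and in the solution.

## 3. Desynchronization by Periodic Stimulation

### 3.1 Chain reactions and the rhythm

Lemma 5(a) has the following consequence, with the convention $Y(0)=-\infty$.

> **Rule.** Fix $0\le q\le\tilde q<1$ and $\gamma>0$. There is $\tau_0$ such that, for small $D$ and bounded $y$: if $\alpha(s)\ge q$ and $y\ge\gamma+\sup_{[q,\tilde q]}Y$ on $[s,t]$, then $\alpha\ge\tilde q$ on $[s+\tau_0/k,t]$.

Indeed, $F\ge c$ on an interval $[q,\hat q]$ with $\hat q>\tilde q$. Limit orbits reach $\hat q$ within a time $\tau_0$ and do not fall below it afterwards. This proves the claim up to time $s+2\tau_0/k$, and one iterates. There is a mirror rule for downward motion.

Suppose $j\Gamma>4$, and that at some time $\alpha\le q_1$ and $y\le y_1-2\gamma$. By the mirror rule, after a negligible delay, $\alpha\le q_1$ as long as $y\le y_1-\gamma$. For $y<y_1$, the only solution of $q'=F(q,y)$ that stays in $[0,q_1]$ at all negative times is the constant $q_{\rm lo}(y)$. Thus $\alpha=q_{\rm lo}(y)+o(1)$ after a negligible delay.

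By Lemma 5(b), $y$ then follows (5) on the lower branch, up to $o(1)$ on each bounded interval of slow time, until it reaches $y_1-\gamma$. We call this *tracking*. The upper branch is tracked in the same way.

*Proof of Theorem 1(i) and (ii).* Here $q_1<\alpha_A<q_2$. Since $w_0\ne-h_A$, we have $y(0)\to\pm\infty$; say $y(0)\to-\infty$. By Lemma 5(c), $y$ reaches $-R_0$ with $\alpha\le q_1$. It then tracks the lower branch up to $y_1-\gamma$.

To pass the fold, fix $\tilde q\in(q_1,\alpha_A)$ and take $\gamma$ so small that $Y(\tilde q)<y_1-4\gamma$. Until $\alpha$ reaches $\tilde q$, Lemma 5(b) shows that $y$ increases at slow speed at least $\beta(\alpha_A-\tilde q)$, up to an error $o(1)$. By the Rule on $[0,\tilde q]$, $\alpha$ reaches $\tilde q$ before $y$ reaches $y_1+2\gamma$. This takes a slow time $O(\gamma)$, and at that moment $|y-y_1|\le2\gamma$.

The Rule on $[\tilde q,q_2]$ now gives $\alpha\ge q_2$ after a negligible time. This is the chain reaction. The upper branch is then tracked, and the mirror argument applies at $y_2$. None of the estimates depends on the number of cycles already completed, and $\gamma$ is arbitrary. ∎

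### 3.2 The asynchronous state

*Proof of Theorem 1(iii).* Put $y_*=Y(\alpha_A)$.

If $j\Gamma\le4$, the only solution of $q'=F(q,y)$ that stays in $[0,1]$ for all time is $Y^{-1}(y)$. Then $y$ tracks (5), for which $y_*$ is globally attracting.

If $j\Gamma>4$, we may assume $\alpha_A<q_1$, the case $\alpha_A>q_2$ being symmetric. Choose $\alpha_A<q<\tilde q<q_1$ and $\gamma$ with $Y(\tilde q)+4\gamma<y_1$. While $\alpha>q$, the bounded variable $y$ decreases at a positive slow speed. So within a bounded slow time there is an instant $s$ with $\alpha(s)\le q$.

The Rule on $[0,\tilde q]$ forces $y(s)\le Y(\tilde q)+2\gamma$. From $s$ on, the lower branch is tracked. On that branch (5) moves monotonically toward $y_*<Y(\tilde q)$, so the level $y_1-\gamma$ is never reached.

In both cases, applying tracking on consecutive slow intervals of a fixed large length gives

$$|\alpha(t)-\alpha_A|+|y(t)-y_*|\le\delta_D\to0\qquad(t\ge t_*). \tag{9}$$

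The time $t_*$ depends only on the parameters and on a bound for the initial second moment. The estimate on $w$ follows from Proposition 3.

For the last assertion, increase $t_*$ by $2L$. The limiting fields $\eta_\pm=y_*+jm_\pm(\alpha_A)$ are constant, and $\alpha_A$ is the equilibrium of the linear equation in 4(c). Let $\lambda=K_{RP}(\eta_+)+K_{PR}(\eta_-)$. Propositions 3 and 4 give $\mathbb P(x_1<v_t<x_2)\to0$ and

$$\mathbb E[\chi(v_{t+\tau/k})|\mathcal F_t]=\alpha_A+(\chi(v_t)-\alpha_A)e^{-\lambda\tau}+o(1)\quad\text{in }L^1.$$

Successive conditioning yields the finite-dimensional distributions of the Markov chain. ∎

### 3.3 Beyond the Kramers time

*Proof of Theorem 1(iv).* Fix a small $\delta>0$. Call a period after $t_0$ *quiet* if $\alpha$ varies by less than $\delta$ during it.

Suppose $h\le h_A$ at the midpoint of a quiet period. Comparison and Proposition 4(d) give $\alpha\le\delta$ a time $\tau_0/k$ later, for a fixed large $\tau_0$. Hence $\alpha\le2\delta$ throughout the period, and we call it *low*. If $h>h_A$ at the midpoint, the window just before it gives $\alpha\ge1-2\delta$ throughout, and the period is *high*. Consecutive quiet periods have the same type, because $\alpha$ is continuous.

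In a low period, $h\le h_A+o(1)$ since $\varepsilon T\to0$. Fix $x\in(x_1,u^+)$; then $\mathbb P(v_t>x)\le C\delta$. Both flows $\dot v=f(v)+h^\pm$ bring $x$ within $\delta$ of $r^\pm$ in a fixed time. Comparison, Proposition 3 and the Cauchy–Schwarz inequality therefore give $m\le r^\pm+C\sqrt\delta+o(1)$, except during a bounded time after each switch.

The period average of $bm+h$ is thus at most $-\beta\alpha_A+C\sqrt\delta+o(1)\le-c$. So $h$ increases by at least $c\varepsilon T$ in a low period. Symmetrically, it decreases by that amount in a high period.

Let $V=|h-h_A|/(\varepsilon T)$. Any period changes $V$ by at most $C$. A run of $l$ quiet periods changes it by at most $-cl+C$, since the run ends at most $C\varepsilon T$ beyond $h_A$. Among $N$ successive periods, let $N'$ be not quiet. There are at most $N'+1$ maximal runs, so

$$0\le V_{\rm initial}-c(N-N')+C(N'+1).$$

Dividing by $N$ and letting $N\to\infty$ proves the claim. ∎

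### 3.4 Information Capacity

The desynchronized network remains responsive. We add a signal to the voltage equation and read it from the pioneer fraction.

**Corollary 6.** *Assume the hypotheses of Theorem 1(iii).*

*(a) Without a signal, the finite network (1), started with finite second moments, satisfies*

$$\limsup_{n\to\infty}\limsup_{t\to\infty}\mathbb E\Big|\frac1n\sum_i\chi(v^i_t)-\alpha_A\Big|\le\delta_D.$$

*(b) Add a current $S(\varepsilon t)$ to (2), with $S,S',S''$ bounded. Suppose that $\alpha_A+(S+S')/\beta$ stays in a compact subinterval of $(0,1)$ on which $j\Gamma q(1-q)<1$. Then, as $D\to0$,*

$$\limsup_{t\to\infty}\Big|\alpha(t)-\alpha_A-\frac{(S+S')(\varepsilon t)}\beta\Big|\to0.$$

*(c) Suppose also $G(0)>1$, and fix a deterministic initial condition with $w_0\neq-h_0$. Let $S$ be a constant, uniformly distributed on $N$ values in a sufficiently small interval $[-s_0,s_0]$. Observe only the bin, in a fixed finite partition into intervals, that contains $\alpha$ at a uniformly random time in $[0,t]$. Let $t\to\infty$ and then $D\to0$.*

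*With the stimulus and fine enough bins, the mutual information tends to its maximum $\log N$. Without the stimulus, its upper limit is at most $Cs_0^2$, for every $N$ and every partition.*

*Proof.* (a) The moment computation in Proposition 3 applies to averages over $i$ in (1). So at a late time $s\in T\mathbb N$, the empirical measure has second moment at most $R$ with probability at least $1-C/R$.

Condition on such a configuration, and let $m$ be the mean of the solution of (2) started from that empirical measure. Run $n$ copies of (2) with this $m$, from the points $(v^i_s,w^i_s)$ and with the noises $W^i$. They are independent, and their average voltage has mean $m$ and variance $O(1/n)$.

By Gronwall's lemma, their average squared distance to (1) is $O(1/n)$ on $[s,s+t_*+T]$, where $t_*$ corresponds to the bound $R$. Apply (9), then let $n\to\infty$ and $R\to\infty$.

(b) Redefine $h=S(\varepsilon t)-\mathbb Ew$. Then (3) becomes $h'=-\varepsilon(bm+h-S-S')$, which replaces $\alpha_A$ by $\alpha_A+(S+S')/\beta$. This target changes by $O(D)$ per unit of slow time $\theta$. All choices in Lemma 5(c) and in the proof of (9) can be made uniformly over the compact interval of targets.

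(c) The first claim follows from (b). Without the stimulus, adding a constant $S$ to $f$ shifts $\alpha_0$ by $S/\beta$ and leaves $Y$ unchanged. By Theorem 1(i), the limiting law of $\alpha$ is the sum, over both branches $q=q_{\rm lo},q_{\rm hi}$, of the images of

$$\frac{dy}{\Theta\,|\beta(\alpha_0-q(y))+S|},\qquad y_2<y<y_1,$$

where $\Theta$ depends on $S$. These laws have no atoms, and their mutual density ratios are $1+O(s_0)$. Their relative entropies are therefore $O(s_0^2)$, and this bounds the mutual information. ∎

## 4. Universality

### 4.1 The amplitude threshold

As $A\uparrow A_*$, the fields $h^+$ and $h^-$ approach the two ends of the bistable interval. Both widths $\ell_\pm$ then vanish, so $G(A)\to0$. Consequently, *for every $f$ satisfying (N) and every $j$, Theorem 1(iii) applies on an interval of subthreshold amplitudes, provided that $\lim_{A\uparrow A_*}\alpha_A\in(0,1)$.*

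For $f(v)=v(1-v)(v-a)$ the threshold is explicit. Put

$$v_c=\frac{1+a}3,\qquad \kappa=\frac{a^2-a+1}3,\qquad \nu=\frac{f(v_c)}b-v_c.$$

Then $f(v_c+x)=f(v_c)+\kappa x-x^3$, and by symmetry $h_A=-f(v_c)$. Write $A=\kappa\xi-\xi^3$, where $\xi$ decreases from $\sqrt\kappa$ to $\sqrt{\kappa/3}$ as $A$ increases from $0$ to $A_*$. We have $r^+=v_c-\xi$ and

$$\bar p-\bar r=p^+-r^+=d:=\tfrac12\big(3\xi+\sqrt{4\kappa-3\xi^2}\big).$$

Factoring the cubic gives $\Gamma=2|f'(r^+)|$. Hence

$$\alpha_A=\frac12+\frac\nu d,\qquad G(A)=2j\,(3\xi^2-\kappa)\Big(\frac14-\frac{\nu^2}{d^2}\Big).$$

The length $d$ decreases from $2\sqrt\kappa$ to $\sqrt{3\kappa}$. If $4\nu^2<3\kappa$, then $G$ decreases strictly from $j(\kappa-\nu^2)$ to $0$. Whenever $G(0)>1$, there is therefore **exactly one critical amplitude** $A_c\in(0,A_*)$. In the band, the rhythm persists for $A<A_c$ and is abolished for $A_c<A<A_*$.

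The excitable neuron of [1] has $a=b=4$, so $\kappa=13/3$ and $\nu=-55/54$. The conclusion holds for it whenever $j>1/(\kappa-\nu^2)\approx0.303$.

### 4.2 Fixed noise and coupling

In [1] the rhythm is also measured through the mean adaptation. For this observable we can remove the weak-noise assumption. Let

$$\mathcal A=\limsup_{t\to\infty}\mathbb Ew_t-\liminf_{t\to\infty}\mathbb Ew_t.$$

Let $M(H)$ be the stationary mean of (6) in a constant field. It is a smooth increasing bijection of $\mathbb R$, whose derivative is the stationary variance divided by $D$. Put $Z(m)=M^{-1}(m)-Jm$. The identity $\mathbb E[X(f(X)-JX+H)]=-D$ shows that $Z$ tends to $\pm\infty$ at $\pm\infty$. We assume:

**(O)** $Z$ is strictly decreasing on an interval $[m_1,m_2]$ with $m_1<m_2$, and strictly increasing on either side. With $z_i=Z(m_i)$, one has $bm_1+z_1<0<bm_2+z_2$.

This condition involves only one-dimensional integrals. Its first part expresses the hysteresis of the Desai–Zwanzig model [15]. For the cubic, by the GHS inequality [16], that part holds exactly when $JM'>1$ at the symmetric field. The second part excludes equilibria on the increasing branches.

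**Theorem 7.** *Fix $f,b,J,D$ satisfying (N) and (O), and $A>(z_1-z_2)/2$. There are $c,C>0$ such that, for every $\delta>0$:*

- *(i) For each deterministic initial condition with $-w_0\notin[z_2,z_1]$, one has $\mathcal A\ge z_1-z_2-\delta$ if $\varepsilon$ and $T$ are small enough. The same holds without a stimulus.*
- *(ii) There are $\varepsilon_0,T_0$ such that, for $\varepsilon<\varepsilon_0$ and $T>T_0$, every solution satisfies*
$$c\min(1,\varepsilon T)\le\mathcal A\le\delta+C\varepsilon T.$$

Thus the amplitude is of order one for short periods and for $T\gtrsim1/\varepsilon$, and tends to zero for $1\ll T\ll1/\varepsilon$.

*Proof.* We first establish a descent property. Given $\gamma>0$, there are $\tau,\tau_1$ such that the following holds for small $\varepsilon$, after time $t_0$, and for $x\le x'$ in a bounded range.

> Suppose $m\le x'$ on $[s-\tau,s]$ and $h+I\le\min_{[x,x']}Z-\gamma$ on $[s-\tau,t]$. Then $m\le x'$ on $[s,t]$ and $m\le x$ on $[s+\tau_1,t]$.

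Indeed, if $m\le\xi\in[x,x']$ on a window of length $\tau$, then $H\le M^{-1}(\xi)-\gamma$ there. At the end of the window, comparison, Lemma 2 and Proposition 3 give

$$m\le M(M^{-1}(\xi)-\gamma)+C\Lambda e^{-\tau/\Lambda}+C\mathcal E\le\xi-\gamma',$$

with $\gamma'>0$ independent of $\xi$. By continuity $m$ cannot cross $\xi$, so it stays below $\xi-\gamma'$. Iterating proves the property. A mirror property holds for ascent. By (7), both remain true with $I$ deleted when $T$ is small.

*(ii), upper bound.* Let $m_{\min}(z)$ and $m_{\max}(z)$ be the extreme solutions of $Z(m)=z$. They are increasing, and they coincide outside $[z_2,z_1]$. Let $\underline h$ and $\overline h$ be the extrema of $h$ over the current and previous periods.

A bounded time after the start of a negative phase, descent gives $m\le m_{\max}(\overline h-A+\gamma)$. We claim that likewise $m\le m_{\min}(\overline h+A+\gamma)$ in a positive phase. If $\overline h+A+\gamma>z_1$, the same argument applies. Otherwise $\overline h-A+\gamma<z_2$, because $2A>z_1-z_2$. The preceding negative phase has then already brought $m$ below the claimed level, and descent with $x=x'$ keeps it there.

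Put $\mu(h)=\frac12\big(m_{\min}(h+A)+m_{\max}(h-A)\big)$. Together with the mirror bounds, this shows that the period average of $m$ lies between $\mu(\underline h-\gamma)-C_\gamma/T$ and $\mu(\overline h+\gamma)+C_\gamma/T$.

Since $\mu$ is increasing, $b\mu(h)+h$ changes sign at a single point $h_*$, and has modulus at least $|h-h_*|$. For large $T$, equation (3) moves $h$ toward $h_*$ by at least $\gamma\varepsilon T$ per period whenever $|h-h_*|>2\gamma+C\varepsilon T$. Take $\gamma=\delta/4$.

*(ii), lower bound.* Fix $\gamma_0$ with $2A-4\gamma_0>z_1-z_2$. For bounded $\hat h$,

$$m_{\min}(\hat h+A-2\gamma_0)-m_{\max}(\hat h-A+2\gamma_0)\ge c_0>0,$$

because one of the two arguments lies outside $[z_2,z_1]$ and $Z$ is locally Lipschitz.

Suppose $\mathcal A<\min(\gamma_0,bc_0/2)$; otherwise there is nothing to prove. At late times, apart from a bounded time after each switch, the values of $bm+h$ in positive phases exceed those in negative phases by $bc_0/2$. In one of the two phases, $h$ therefore moves monotonically by at least $c\varepsilon T$.

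*(i).* Say $h(0)<z_2$. Fix $m'\in(m_1,m_2)$ and a small $\gamma$ with $bm'+z_1+3\gamma<0$. Descent brings $m$ below $m_1$ and keeps it there while $h\le z_1-\gamma$.

Let $s$ be the first later time at which $m=m'$. Before $s$, we have $h'\ge\gamma\varepsilon$ as long as $h\le z_1+2\gamma$. By ascent, $s$ occurs before $h$ reaches $z_1+2\gamma$. Thus $s$ is finite and $|h(s)-z_1|\le2\gamma$.

We claim that, for any fixed $\tau$ and for small enough $\gamma,\varepsilon,T$, one has $m>m_2$ on a window of length $\tau$ at bounded distance from $s$.

Suppose not, and take a sequence of counterexamples with $\gamma,\varepsilon,T\to0$. Then $s\to\infty$. By Proposition 3 and the moment bounds for (6), a subsequence of $m(s+\cdot)$ converges locally uniformly. By Lemma 2 and (7), the limit is the mean of a solution, defined for all real times and with bounded moments, of (6) with $H=z_1+J\mathbb EX$. This mean equals $m'$ at time $0$.

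The limiting equation is the Wasserstein gradient flow of the semiconvex free energy

$$\mathcal G(\rho)=D\int\rho\log\rho-\int\Big(\int_0^x(f+z_1)\Big)\rho(dx)+\frac J2\operatorname{Var}\rho.$$

We use the following facts from [17, Chapters 10–11]:

- The flow is continuous in its initial law, and $\mathcal G$ after unit time is bounded in terms of the initial second moment.
- $\mathcal G$ decreases at the rate $|\partial\mathcal G|^2$.
- Both $\mathcal G$ and its slope $|\partial\mathcal G|$ are lower semicontinuous.
- $\mathcal G(\rho)\le\mathcal G(\rho')+|\partial\mathcal G|(\rho)W_2(\rho,\rho')+CW_2(\rho,\rho')^2$.

So $\mathcal G$ is bounded along our solution, and the slope tends to zero along sequences of times going to $+\infty$ and to $-\infty$. Along subsequences the law converges to stationary laws, and $\mathcal G$ converges to their free energies.

There are exactly two stationary laws, with means $m_1$ and $m_{\max}(z_1)>m_2$. If both limits were the first, $\mathcal G$ would be constant and the solution stationary, contradicting the value $m'$. So the solution approaches the second law, and its mean exceeds $m_2$ on arbitrarily long windows. This proves the claim.

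Apply the claim with the $\tau$ given by the ascent property for the margin $(z_1-z_2)/2$. Then $m\ge m_2$ persists for a time of order $1/\varepsilon$, and the mirror argument carries $h$ to within $2\gamma$ of $z_2$. Repeating indefinitely gives $\mathcal A\ge z_1-z_2-4\gamma$. ∎

## 5. Discussion

In the weak-noise limit, the three features reported in [1] follow from the network equations: an amplitude threshold, a frequency band, and restored transmission. Two states suffice to explain them, once the adaptation is allowed to settle at the level that equalizes the lowered barriers. Neurons are not blocked in the desynchronized state. Their switching rate is in fact exponentially larger than in the unstimulated network, since $\Delta(A)<\Delta(0)$.

The results are asymptotic, and they do not certify the particular parameter values simulated in [1]. Theorem 1 leaves open the crossover ranges $D\lesssim T\lesssim1/D$ and $T\asymp1/k$, as well as the critical case $G=1$. It controls the pioneer fraction up to an error that vanishes with $D$, and does not assert uniqueness of a periodic solution at fixed $D$. Theorem 7 concerns the adaptation only, and allows voltage volleys at the stimulus frequency. Conductance-based models are outside our assumptions.

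## Appendix: Kramers' theory under a switching stimulus

We prove Proposition 4. In Steps 1–5, either $DT\to\infty$ or there is no stimulus. The difficulty is that each switch of the stimulus must contribute an error much smaller than the exponentially small flux $kT$.

Call $(-\infty,r^+]$ and $[p^-,\infty)$ the *cores*. Let the label $\zeta_t$ be $0$ or $1$ according to whether the lower or the upper core was visited last. Before the first visit, set $\zeta=\mathbf 1\{X_0>(x_1+x_2)/2\}$. Let $N^+$ and $N^-$ count the switches $0\to1$ and $1\to0$ in a given time interval. They have finite means, since each switch after the first requires crossing an interval on which the drift is bounded.

**Step 1: a core is reached within time $L$.** Let $r,u,p$ be the zeros at $h=h^+$ or $h^-$, and put $\gamma=4/f'(u)$. On $[r,p]$ define

$$V(x)=\Big(\frac{(x-r+\sqrt D)(p-x+\sqrt D)}{(x-u)^2+\gamma D}\Big)^{1/2}.$$

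The generator $\mathcal L$ has drift $f+h+O(D)$ there. Differentiation gives the following bounds.

- At distance $z\le\delta$ from $r$ or $p$, with $\omega=z/(z+\sqrt D)$,
$$\mathcal LV/V\le-c\omega-\tfrac14(1-\omega)^2+O(\delta+\sqrt D).$$
- At distance $z\le\delta$ from $u$, with $\omega=z^2/(z^2+\gamma D)$,
$$\mathcal LV/V\le-\tfrac12f'(u)\,\omega-\gamma^{-1}(1-\omega)^2+O(\delta+\sqrt D).$$
- Elsewhere, $\mathcal LV/V$ converges uniformly to
$$(f+h)\Big(\frac1{2(x-r)}-\frac1{2(p-x)}-\frac1{x-u}\Big)<0.$$

So $\mathcal LV\le-cV$ for small $D$, with $c$ independent of $R$. Since $\max V/\min V\le C/D$, the probability of staying in $(r,p)$ for a time $t$ within one phase is at most $CD^{-1}e^{-ct}$.

Both intervals $(r^\pm,p^\pm)$ contain $(r^+,p^-)$, and any time interval of length $L$ contains a stretch of length $L/2$ within one phase. We fix $C_0$ so that, from any start, the probability of avoiding the cores for a time $L$ is at most $k^2$.

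**Step 2: an exact flux identity.** Let $U'=-(f+h^+)$. For constant $\eta$, set $U_\eta=U+D(jx^2/2-\eta x)$ and

$$\varphi_\eta(x)=\frac1D\iint_{z<z'<x}e^{(U_\eta(z')-U_\eta(z))/D}\,dz\,dz'.$$

Then $\varphi_\eta'>0$ and $D\varphi_\eta''-U_\eta'\varphi_\eta'=1$. By (N), the integral converges and $\varphi_\eta'$ is bounded on $(-\infty,p^-]$.

On $\{z<z'<p^-\}$, the difference $U(z')-U(z)$ has the unique nondegenerate maximum $\Delta$, at $(z,z')=(r^+,u^+)$. Laplace's method gives, locally uniformly in $\eta$,

$$\lambda_\eta:=\frac1{\varphi_\eta(p^-)}\sim\frac{\sqrt{|f'(r^+)|f'(u^+)}}{2\pi}\,e^{-j((u^+)^2-(r^+)^2)/2}\,e^{\ell_+\eta}\,k.$$

We define $K_{RP}(\eta)$ as $\lim\lambda_\eta/(2k)$ if $A>0$, and as $\lim\lambda_\eta/k$ if $A=0$. The rate $K_{PR}$ is defined by the mirror construction at $h^-$.

Let $\psi=\lambda_\eta\varphi_\eta$. Since $U$ decreases up to $r^+$, we have $\varphi_\eta(r^+)\le C/D$. Together with Laplace's method this gives, for fixed small $\delta$,

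$$\psi(r^+)\le CkL,\qquad \psi(r^++\delta)\ge ke^{c/D},\qquad \psi(x_1)\to0. \tag{10}$$

Put $\Psi_t=\psi(X_t)\mathbf 1\{\zeta_t=0\}\in[0,1]$, and let $\tilde\Psi$ be its mirror image. The process $\Psi$ jumps by $-1$ at upward switches and by $\psi(r^+)$ at downward ones. For a bounded stopping time $s$ and $t-s$ deterministic, Itô's formula gives

$$\mathbb E\big[\Psi_t-\Psi_s+N^+-\psi(r^+)N^-\,\big|\,\mathcal F_s\big]=\lambda_\eta\,\mathbb E\Big[\int_s^t\mathbf 1_{\{\zeta=0\}}\big(1+(H-h^+-D\eta)\varphi_\eta'(X)\big)\Big|\,\mathcal F_s\Big]. \tag{11}$$

Take $\eta=R$, so that the last term is nonpositive, and add the mirror inequality. Since $kL\to0$,

$$\mathbb E[N^++N^-|\mathcal F_s]\le2(\Psi_s+\tilde\Psi_s)+Ck(t-s). \tag{12}$$

If $X_s$ lies in a core, the right side is at most $Ck(L+t-s)$.

**Step 3: few neurons are in transit.** We claim that, for $\eta$ in a bounded set and $t\ge L$,

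$$\mathbb E\Psi_t\le CkL. \tag{13}$$

To see this, continue $X$ after time $t$ in the constant field $h^++D\eta$, enlarging $R$ if necessary. Then $\psi(X)$ is a submartingale until a core is reached. Hence $\mathbb E\Psi_t$ is at most $\psi(r^+)$ plus the probability that $\zeta_t=0$ and the next core visited is the upper one.

By Step 1, outside an event of probability $2k^2$, this requires a first visit to a core at some $s\in[t-L,t]$, followed by a switch before $s+2L$. By (12), that has probability at most $CkL$. This proves (13), and the same bound holds for $\tilde\Psi$.

**Step 4: parts (a) and (b).** By (10) and (13), $\mathbb P(\zeta_t=0,\ X_t>r^++\delta)\to0$, and symmetrically for the label $1$. This proves the first half of (a), and shows that $\mathbb E|\chi(X_t)-\zeta_t|\to0$ uniformly in $t\ge L$.

A fixed large time before a regular time $t$, the variable $X$ is tight and lies outside $(x_1,x_2)$ with probability tending to one. It then follows the flow $\dot x=f(x)+h^\pm$ up to $o(1)$, and so arrives near $r^\pm$ or $p^\pm$. The moment bound upgrades this to the second half of (a).

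For deterministic $t\ge s\ge L$, (12) and (13) give

$$\mathbb E(N^++N^-)\le Ck(L+t-s). \tag{14}$$

This proves the first half of (b). The second half follows from (12) at $s=0$ and the last estimate in (10).

**Step 5: parts (c) and (d).** Let $L\le s\le t\le\tau_0/k$. If $H\le h^++D\eta$ on $[s,t]$, then (11), (13) and (14) give

$$\mathbb EN^+\le\lambda_\eta\int_s^t\mathbb P(\zeta=0)+O(kL). \tag{15}$$

If $H\ge h^++D\eta$, the reverse inequality holds.

In the band, apply both inequalities on the regular part of each positive phase, with $\eta$ slightly above and slightly below the local value of $\eta_+$. In negative phases, (15) holds for every fixed $\eta$ once $D$ is small. Letting $\eta\to-\infty$ after $D\to0$ shows that these phases contribute nothing to $N^+$ in the limit.

By (14), the irregular part of a phase contributes $O(kL)$. There are $O(1/(kT))$ phases, so the errors sum to $O(L/T)\to0$. The same reasoning applies to $N^-$. Since $\zeta_t-\zeta_s=N^+-N^-$, the Riemann sums converge to the equation in (c). Without a stimulus, use blocks of length $D^{-2}$ in place of phases.

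Within a single negative phase, the same inequalities give $q'\le-cq$ for every limit $q$. This and its mirror image prove (d).

**Step 6: the case $T/D\to0$.** Use the unstimulated diffusions $X^\pm$ of (7), whose fields differ by $O(T)=o(D)$. By Girsanov's formula, their relative entropy over a time $2L$ is $O(T^2L/D)=o(1)$. They are ordered and have bounded second moments, so $\mathbb E|X^\pm-X|\to0$ a time $2L$ after their common start.

Starting them at $t-2L$ gives (a) at time $t$. Starting them $2L$ before the earlier of two times gives (b). Finally, when started at time $0$, their pioneer fractions have the same limiting initial value and solve the same limiting equation. By (7), this gives (c). ∎
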